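\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PPAD}{\textsf{PPAD}}
\newcommand{\EOL}{\textsc{End-of-Line}}
\newcommand{\PC}{\textsc{Pure-Circuit}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calD}{\mathcal{D}}
\DeclareMathOperator{\sel}{sel}
\DeclareMathOperator{\gap}{gap}

\title{On the Hardness of Performative Stability:\\ A Direct Reduction from End-of-Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictive model is performatively stable if it is optimal for the data that its own deployment generates. Retraining finds such a model when the strength $\rho$ of the performative effects is below $1$. In contrast, Anagnostides, Chauhan, Panageas, Sandholm, and Yan proved that finding an $\epsilon$-performatively stable point is \PPAD-hard already for $\rho = 1+O(\epsilon)$, with a quadratic loss and an affine distribution shift. Their proof rests on the constant inapproximability of polymatrix games, which lies at the end of a long chain of reductions. In this paper, we give a short proof that starts from the definition of \PPAD{} and invokes no earlier hardness result. It encodes \EOL{} in four logical rules, with no Sperner coloring, sampling, sorting network, or game. It also allows the constant in $O(\epsilon)$ to be arbitrarily small.
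\end{abstract}

\section{Introduction}

People respond to the predictions made about them. A lender who adopts a new scoring rule will see different applications, and a rule fitted to the old applications may be wrong for the new ones. \citet{Perdomo20} named this feedback \emph{performative prediction}. In their framework, each parameter vector $x \in \calX$ gives rise to its own data distribution $\calD(x)$, and $x$ is \emph{performatively stable} if it minimizes the expected loss under $\calD(x)$.

The difficulty of finding a stable point depends on a ratio $\rho = L\beta/\alpha$, which compares the sensitivity of the data with the curvature of the loss (Section~\ref{sec:prels}). For $\rho<1$, retraining is a contraction \citep{Perdomo20}. \citet{Anagnostides26} showed that slightly above $1$ the problem becomes \PPAD-hard. Their argument is a brief rescaling of a hard affine variational inequality (VI). The work lies in the hardness of that VI, which they import, and whose proof passes through much of the theory of equilibrium computation. This raises a question:
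\begin{quote}
\centering
\emph{Can the hardness of performative stability be seen directly from the definition of \PPAD?}
\end{quote}

\subsection{Our results}

We show that it can, by giving an elementary and self-contained proof of the following.

\begin{theorem}\label{thm:intro}
Fix any $c>0$. For every $\epsilon>0$, it is \PPAD-hard to find an $\epsilon$-performatively stable point on instances with $\rho \le 1+c\epsilon$.
\end{theorem}

The hard instances have the unit cube as their domain, the squared distance as their loss, and an affine distribution shift (Theorem~\ref{thm:main}). The main theorem of \citet[Theorems 1.2 and 3.4]{Anagnostides26} is the case $c = 6/0.088 \approx 68$. We do not revisit their separate results on general convex domains and strategic classification.

\paragraph{Four rules for \EOL} The new ingredient is a system of four rules, governing two registers and two control variables, all of whose solutions reveal an end of the line (Proposition~\ref{prop:eol}). The usual obstacle in such reductions is that a circuit may receive an input that is neither $0$ nor $1$, and then outputs garbage. The usual remedy is to evaluate it at many nearby points and aggregate the answers. We instead let an ambiguous register trigger a reset. The successor and predecessor circuits each appear once in the rules, and correctness comes down to three cases.

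\paragraph{The role of the constant} The stability gap adds up over independent copies of an instance, whereas $\rho$ does not grow. Any polynomial loss in the reduction can therefore be recovered by taking copies. This is why we need no degree bounds and no sharp inapproximability constant.

\subsection{Related work}

The proof of \citet{Anagnostides26}, with its citations unfolded, is the chain
\begin{gather*}
\text{\EOL} \to \text{\textsc{StrongSperner}} \to \text{\PC} \to \text{bounded-degree \PC}\\
\to \text{polymatrix games} \to \text{affine VIs} \to \text{performative stability}.
\end{gather*}
The first arrow is itself composite. It goes through a Brouwer function \citep{Rubinstein16,Daskalakis21}, or through a planar embedding that is then folded into high dimension \citep{ChenDeng09,Chen09}. The next three are due to \citet{Deligkas24}, who sharpened a theorem of \citet{Rubinstein18}. They involve purification trees, a sorting network, and the analysis that produces the constant $0.088$. The fifth is due to \citet{Bernasconi24}. We keep the rescaling in the last arrow and replace everything before it.

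\paragraph{Subsequent developments} \citet{Geometry26} study affine VIs over $\ell_p$ balls. Their reductions start from \PC, and for the cube they cite the results above. \citet{Farina26} show that stable \emph{mixtures} of models can be computed efficiently regardless of $\rho$.

Appendix~\ref{sec:further} lists the earlier ideas on which our construction draws.

\section{Preliminaries}\label{sec:prels}

\paragraph{Notation} Throughout, $\delta = 0.01$. For $t \in [0,1]$ and a bit $w$, we write $t \approx w$ if $|t-w| \le \delta$. This notation and all logical operations apply to vectors coordinatewise.

An instance of performative prediction consists of a compact convex set $\calX \subseteq \R^d$, a loss $\ell(x;z)$, and a map $\calD$ from $\calX$ to distributions over $z$.

\begin{assumption}
In the Euclidean norm, $\ell$ is $\alpha$-strongly convex in $x$, the gradient $\nabla_x \ell$ is $\beta$-Lipschitz in each of $x$ and $z$, and $\calD$ is $L$-Lipschitz with respect to the Wasserstein-$1$ distance. We set $\rho = L\beta/\alpha$.
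\end{assumption}

\begin{definition}[\citealp{Anagnostides26}]\label{def:stable}
We call $x^* \in \calX$ \emph{$\epsilon$-performatively stable} if
\[
\bigl\langle x-x^*,\ \E_{z\sim\calD(x^*)}[\nabla_x \ell(x^*;z)]\bigr\rangle \ge -\epsilon \qquad \text{for all } x \in \calX.
\]
\end{definition}

By definition, \PPAD{} consists of the total search problems that reduce in polynomial time to the following one.

\begin{definition}[\EOL; \citealp{Papadimitriou94,Daskalakis09}]
The input is a pair of circuits $S,P:\{0,1\}^n\to\{0,1\}^n$, with gates $\wedge,\vee,\neg$, such that $P(0)=0\neq S(0)$. A \emph{solution} is a string $w \in \{0,1\}^n$ with $P(S(w))\ne w$, or with $w \neq 0$ and $S(P(w))\ne w$.
\end{definition}

\paragraph{Three-valued logic} We evaluate circuits over the ordered values $0<\bot<1$, where $\bot$ stands for ``undetermined'' \citep{Kleene52}. Here $\wedge$ is the minimum, $\vee$ is the maximum, and $\neg$ swaps $0$ and $1$ and fixes $\bot$. We call $0$ and $1$ \emph{Boolean}. On Boolean inputs, every circuit has its ordinary output. The selector
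\[
\sel(s;y,z) = (\neg s\wedge y)\vee(s\wedge z)\vee(y\wedge z)
\]
satisfies, for all $s,y,z\in\{0,\bot,1\}$,
\begin{equation}\label{eq:sel}
\sel(0;y,z)=y,\qquad \sel(1;y,z)=z,\qquad \sel(s;y,y)=y.
\end{equation}
A circuit reads a real variable $t\in[0,1]$ through \emph{tests} with rational thresholds $\theta$:
\[
[t>\theta]=\begin{cases}1&\text{if } t\ge\theta+\delta,\\ 0&\text{if } t\le\theta-\delta,\\ \bot&\text{otherwise.}\end{cases}
\]
We abbreviate $[t<\theta]=\neg[t>\theta]$ and $[\theta<t<\theta']=[t>\theta]\wedge[t<\theta']$.

\begin{definition}[Rule system]
A \emph{rule system} has finitely many variables in $[0,1]$. Each variable $t$ has one rule $t\leftarrow\varphi_t$, where $\varphi_t$ is an acyclic circuit whose inputs are tests of variables. An assignment is \emph{settled} if $t\approx\varphi_t$ whenever the value of $\varphi_t$ is Boolean.
\end{definition}

\section{Hardness of performatively stable points}

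\paragraph{The hard instances} Like \citet{Anagnostides26}, we take
\begin{equation}\label{eq:class}
\calX=[0,1]^d,\qquad \ell(x;z)=\tfrac12\|x-z\|_2^2,\qquad \calD(x)=\text{the point mass at } g(x),
\end{equation}
for an affine map $g:\R^d\to\R^d$. Then $\alpha=\beta=1$, so $\rho$ is the Lipschitz constant of $g$. The expected gradient in Definition~\ref{def:stable} is $x^*-g(x^*)$.

\subsection{Encoding \EOL}

Fix an instance $(S,P)$. The variables are two \emph{registers} $a,b\in[0,1]^n$ and two \emph{controls} $p,q\in[0,1]$. We read them through the circuits
\begin{align*}
u&=[a>0.5], & v&=[b>0.5], & s&=[p>0.6],\\
u^+&=\sel(s;S(u),u), & v^-&=\sel(s;P(v),v), & R&=[q>0.5]\wedge(v=0).
\end{align*}
Comparisons of strings, such as $(v=0)$, denote any circuits of linear size that compute them on Boolean inputs. We also define four \emph{alarms}:
\begin{align*}
A_a&=[q<0.6]\wedge\bigvee_{i=1}^n[0.4<a_i<0.6], & A_p&=[p<0.2],\\
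A_b&=[q>0.4]\wedge\bigvee_{i=1}^n[0.4<b_i<0.6], & A_{\ne}&=[0.4<q<0.6]\wedge\bigl((u,v)\ne(v^-,u^+)\bigr).
\end{align*}
The rules are
\begin{align}
a&\leftarrow \sel([q>0.5];\,u,\,v^-),\label{eq:a}\\
b&\leftarrow \sel([q>0.5];\,u^+,\,v)\wedge[q<0.9],\label{eq:b}\\
p&\leftarrow \bigl([p>0.4]\wedge[0.2<q<0.8]\bigr)\vee R,\label{eq:p}\\
q&\leftarrow A_a\vee A_b\vee A_p\vee A_{\ne}.\label{eq:q}
\end{align}

\begin{proposition}[From \EOL{} to rules]\label{prop:eol}
In every settled assignment of \eqref{eq:a}--\eqref{eq:q}, at least one of $u$ and $v$ is a Boolean string that solves $(S,P)$.
\end{proposition}

To see the idea, view $(p,q)$ as a clock that travels around the boundary of the rectangle $[0.4,1]\times[0.2,0.8]$. In the lower half, $a$ keeps its value and $b$ is computed from it. In the upper half, the roles are reversed. Start on the right side with the registers at $(w,w)$. They change to $(w,S(w))$ along the bottom, exchange roles on the left side, and change to $(S(w),S(w))$ along the top. One lap is thus one step of the line.

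No point of this walk is settled: all alarms are $0$ there, so \eqref{eq:q} demands $q\approx0$. A point where some alarm is $1$ is not settled either: \eqref{eq:q} demands $q\approx1$, which resets the registers to the known source and silences the alarms. A settled point therefore needs an undetermined alarm, and this happens only where the exchange of roles fails. For example, if $P(S(w))\ne w$, then $(a,b,p,q)=(w,S(w),0.4,0.4)$ is settled. The proof, in Appendix~\ref{sec:eolproof}, is a direct check that does not rely on this picture.

\subsection{Encoding rules as distribution shifts}

For a map $f:\R^m\to\R^m$ and a point $y\in[0,1]^m$, let
\[
\gap_f(y)=\max_{y'\in[0,1]^m}\langle y'-y,f(y)\rangle .
\]
When this gap is small, a clearly positive $f_j(y)$ forces $y_j$ close to $1$, and a clearly negative one forces it close to $0$. Each coordinate thus acts as a threshold gate, which is all that a rule system requires.

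\begin{proposition}[From rules to affine VIs]\label{prop:vi}
Given a rule system, one can construct in polynomial time a $2m$-Lipschitz affine map $f:\R^m\to\R^m$, whose $m$ coordinates include the variables of the system, such that every $y\in[0,1]^m$ with $\gap_f(y)\le\delta^2$ restricts to a settled assignment.
\end{proposition}

Applying $y\mapsto y+\lambda f(y)$ to many independent copies of $y$, with a small $\lambda$, gives the precise form of Theorem~\ref{thm:intro}.

\begin{theorem}\label{thm:main}
Fix $c>0$. Given an \EOL{} instance and a rational $\epsilon>0$ in binary, one can construct in polynomial time an instance of the form \eqref{eq:class}, with $g$ affine and $\rho\le1+c\epsilon$, such that any $\epsilon$-performatively stable point yields an \EOL{} solution in polynomial time.
\end{theorem}

Both proofs are in Appendix~\ref{sec:proofs}. Since $\epsilon$ is given in binary, the theorem covers constant as well as exponentially small precision.

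\begin{remark}
A reader who takes the \PPAD-hardness of \PC{} \citep{Deligkas24} as given can skip Proposition~\ref{prop:eol}, because \PC{} is already a rule system. A NOR gate with inputs $t,t'$ and output $r$ becomes $r\leftarrow[t<0.5]\wedge[t'<0.5]$. A PURIFY gate with input $t$ and outputs $r,r'$ becomes $r\leftarrow[t>0.4]$ and $r'\leftarrow[t>0.6]$. A variable is decoded as the bit it is within $\delta$ of, and as $\bot$ if there is none. Appendix~\ref{sec:proofs} alone then replaces the last four arrows of the earlier chain.
\end{remark}

\section{Conclusion}

We have derived the \PPAD-hardness of performative stability at $\rho=1+O(\epsilon)$ directly from \EOL. Proposition~\ref{prop:eol} makes no reference to prediction, and it applies to any equilibrium problem that can simulate threshold tests and three-valued gates. It would be interesting to know whether an equally small system of rules can tolerate a constant fraction of faulty gates.

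\appendix

\section{Further related work}\label{sec:further}

\paragraph{Embedding a line} Sending every point away from the path back toward its start is an idea of \citet{Hirsch89}. Storing the current and next vertex in two blocks of coordinates, updated in turn under the control of auxiliary coordinates, comes from \citet{Rubinstein16,Rubinstein18}. The same alternation is familiar from master--slave flip-flops. The sampling remedy that we avoid goes back to \citet{Daskalakis09}.

\paragraph{Logic and gates} We take the use of three-valued logic in \PPAD{} reductions from \citet{Deligkas24}, whose work is the closest to ours; rule systems are a variant of their \PC{} problem. They also point out the connection with hazard-free circuits. The third term of our selector is the classical device for removing a hazard \citep{Huffman57}. Simulating a gate by the sign of an affine function is standard in reductions to games \citep{Daskalakis09}, and taking copies is a standard form of padding. What is new, to our knowledge, is the system \eqref{eq:a}--\eqref{eq:q} and its analysis.

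\section{Correctness of the four rules}\label{sec:eolproof}

\begin{proof}[Proof of Proposition~\ref{prop:eol}]
Fix a settled assignment, and suppose that neither $u$ nor $v$ is a Boolean solution of $(S,P)$. We repeatedly use the following: if $a\approx w$ for a Boolean string $w$, then $u=w$ and $A_a=0$. Likewise, $b\approx w$ gives $v=w$ and $A_b=0$. We begin with five observations.

\begin{enumerate}
\item[(i)] \emph{No alarm is $1$.} Otherwise \eqref{eq:q} gives $q\approx1$, so $A_a=A_{\ne}=0$. Then \eqref{eq:b} gives $b\approx0$, so $A_b=0$ and $R=1$. Then \eqref{eq:p} gives $p\approx1$, so $A_p=0$. Thus no alarm is $1$ after all.

\item[(ii)] \emph{The right-hand side of \eqref{eq:p} is not $0$, and some alarm is not $0$.} Since $A_p\ne1$, we have $p>0.19$, which gives the first claim. That claim forces $q>0.19$, so the right-hand side of \eqref{eq:q} is not $0$.

\item[(iii)] \emph{If $R=0$, then $A_p=0$ and $[q<0.9]=1$.} By (ii), the first term of \eqref{eq:p} is then not $0$, so $p>0.39$ and $q<0.81$.

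\item[(iv)] \emph{If $q\le0.59$, then $u$ is Boolean. If $q\ge0.41$, then $v$ is Boolean.} A coordinate equal to $\bot$ would make $A_a=1$ or $A_b=1$, respectively, contrary to (i).

\item[(v)] \emph{If $0.39\le q\le0.61$, then $s$ is Boolean.} Otherwise $0.59<p<0.61$. The right-hand side of \eqref{eq:p} is then $1$, which forces $p\approx1$, a contradiction.
\end{enumerate}
We now show that all four alarms are $0$, contradicting (ii).

\medskip\noindent\textbf{Case 1: $q\le0.49$.}
Here $R=0$, so (iii) gives $A_p=0$ and $[q<0.9]=1$. By (iv), $u$ is Boolean, so \eqref{eq:a} gives $a\approx u$ and $A_a=0$. If $q\le0.39$, then $A_b=A_{\ne}=0$ and we are done. Otherwise $s$ is Boolean by (v), and hence so is $u^+$. Now \eqref{eq:b} gives $b\approx u^+$, so $A_b=0$ and $v=u^+$. If $s=1$, then $v^-=v=u$. If $s=0$, then $v^-=P(S(u))=u$, because $u$ is not a solution. Either way, $A_{\ne}=0$.

\medskip\noindent\textbf{Case 2: $q\ge0.51$.}
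By (iv), $v$ is Boolean. Suppose first that $v=0$. Then $R=1$, so $p\approx1$, $s=1$, and $v^-=0$. Rules \eqref{eq:a} and \eqref{eq:b} give $a\approx0$ and $b\approx0$. Hence $u=u^+=0$, and all alarms are $0$.

If $v\ne0$, the argument mirrors Case 1. We have $R=0$, so (iii) gives $A_p=0$ and $[q<0.9]=1$. Then \eqref{eq:b} gives $b\approx v$ and $A_b=0$. If $q\ge0.61$, then $A_a=A_{\ne}=0$ and we are done. Otherwise $s$ is Boolean by (v), and hence so is $v^-$. Now \eqref{eq:a} gives $a\approx v^-$, so $A_a=0$ and $u=v^-$. If $s=1$, then $u^+=u=v$. If $s=0$, then $u^+=S(P(v))=v$, because $v$ is nonzero and not a solution. Either way, $A_{\ne}=0$.

\medskip\noindent\textbf{Case 3: $0.49<q<0.51$.}
By (iv) and (v), all of $u,v,s$ are Boolean, and $[0.4<q<0.6]=1$. So $A_{\ne}$ is Boolean, and (i) gives $A_{\ne}=0$. This means that $u=v^-$ and $v=u^+$. By the last identity in \eqref{eq:sel}, rules \eqref{eq:a} and \eqref{eq:b} give $a\approx u$ and $b\approx v$, so $A_a=A_b=0$. Finally, suppose $A_p\ne0$. Then $p<0.21$, so $s=0$. Also $R\ne0$ by (iii), so $v=0$. But then $u=v^-=P(0)=0$ and $v=u^+=S(0)\ne0$, which is impossible. Hence $A_p=0$.
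\end{proof}

\section{Remaining proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:vi}]
Rewrite the circuits with two-input NAND gates only. This preserves their three-valued outputs, since De Morgan's laws, $\neg\neg z=z$, and $z\wedge z=z$ all hold over $\{0,\bot,1\}$. Introduce one coordinate for each variable, test, and gate, let $m$ be their number, and set
\[
f_j(y)=\begin{cases}
y_t-\theta & \text{if $j$ is the test } [t>\theta],\\
\frac32-y_h-y_k & \text{if $j$ is a NAND gate with inputs } h,k,\\
y_h-\frac12 & \text{if $j$ is a variable and $h$ is the output of } \varphi_j.
\end{cases}
\]
Each $f_j$ is $2$-Lipschitz, so $f$ is $2m$-Lipschitz.

Suppose $\gap_f(y)\le\delta^2$. Moving coordinate $j$ alone to $1$ or to $0$ shows that $(1-y_j)f_j(y)\le\delta^2$ and $-y_jf_j(y)\le\delta^2$. Therefore
\begin{equation}\label{eq:push}
f_j(y)\ge\delta\ \Longrightarrow\ y_j\approx1,\qquad\qquad f_j(y)\le-\delta\ \Longrightarrow\ y_j\approx0.
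\end{equation}
Evaluate the circuits at the assignment given by the variable coordinates of $y$. We claim that every test or gate $j$ with a Boolean value $w$ has $y_j\approx w$. For tests, this is \eqref{eq:push}. For gates, we use induction along the circuit. A gate with value $1$ has an input with value $0$, so $f_j(y)\ge\frac12-\delta$. A gate with value $0$ has both inputs with value $1$, so $f_j(y)\le-\frac12+2\delta$. In both cases \eqref{eq:push} proves the claim.

Finally, let $t$ be a variable. By the claim, $\varphi_t=1$ implies $f_t(y)\ge\frac12-\delta$, and $\varphi_t=0$ implies $f_t(y)\le-\frac12+\delta$. By \eqref{eq:push}, the assignment is settled.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $c$ is rational, by decreasing it. Let $f:\R^m\to\R^m$ be the map that Proposition~\ref{prop:vi} gives for the rules \eqref{eq:a}--\eqref{eq:q}. Put
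\[
K=\left\lceil\frac{2m}{c\,\delta^2}\right\rceil,\qquad \lambda=\frac{\epsilon}{K\delta^2},\qquad d=Km,
\]
and, for $x=(y^1,\dots,y^K)\in(\R^m)^K$, define
\[
g(x)=\bigl(y^1+\lambda f(y^1),\ \dots,\ y^K+\lambda f(y^K)\bigr).
\]
This affine map can be written down in polynomial time. It acts on each block separately, so the instance \eqref{eq:class} has $\rho\le1+2m\lambda\le1+c\epsilon$.

Let $x^*=(y^1,\dots,y^K)$ be $\epsilon$-performatively stable. Since $\calX$ is the product of the $K$ cubes $[0,1]^m$,
\[
\epsilon\ \ge\ \max_{x\in\calX}\,\langle x-x^*,\,g(x^*)-x^*\rangle\ =\ \lambda\sum_{k=1}^K\gap_f(y^k).
\]
Hence some block has $\gap_f(y^k)\le\epsilon/(\lambda K)=\delta^2$. By Proposition~\ref{prop:vi}, that block restricts to a settled assignment. By Proposition~\ref{prop:eol}, rounding one of its two registers to the nearest Boolean string gives a solution of $(S,P)$. We find it by rounding both registers in every block and checking the $2K$ resulting strings.
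\end{proof}

\end{document}
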